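\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\TV{{\sf TV}}
\def\poly{{\rm poly}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{How Much Noise Does Rectified Flow Need?\\ Sharp Acceleration Between the Deterministic and Stochastic Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified flow (RF) and its stochastic version STOC-RF, which is equivalent to DDPM, both sample a target of intrinsic dimension $k$ in $\tilde O(k)$ steps. We show that the samplers lying between them can be polynomially faster than both. We consider sparse coding targets of entropy $O(k)$ with exact velocities, and multiply the Langevin correction of STOC-RF by $\kappa\in[0,1]$. The number of steps needed for small constant error in total variation, optimized over all time grids, is then
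\[
\tilde\Theta\big(\min\{k,\ \kappa k+\sqrt{k/\kappa}\}\big).
\]
This is $k$ at both ends of the range and $k^{2/3}$ at the optimal strength $\kappa=k^{-1/3}$. If the strength may vary in time, an explicit U-shaped noise profile reaches error $\varepsilon$ in $\tilde O(\sqrt k/\varepsilon)$ steps, and no profile improves the exponent of $k$. The speedup uses the usual first-order update, on a fixed grid, with one velocity evaluation per step. All lower bounds hold for a single explicit target in dimension polynomial in $k$.
\end{abstract}

\section{Introduction}

A trained rectified flow \cite{liu,lipman} can be run as an ordinary differential equation, or with any amount of Langevin noise. All choices have the same marginals in continuous time, but they behave differently after discretization. Roy, Rinaldo and Sarkar \cite{roy} analyze two of them: the noiseless RF sampler, and STOC-RF, whose diffusion coefficient $(1-t)/t$ makes it equivalent to DDPM \cite{ho}. Building on \cite{liang}, they obtain the same iteration complexity $\tilde O(k/\varepsilon)$ for both, where $k$ is the intrinsic dimension. Bounds with $k$ measured by entropy appear in \cite{ab,wainwright}.

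These results do not say how much noise one should use. Experiments often favor a tuned amount \cite{karras,restart}, and an intermediate regime for few-step sampling is the subject of \cite{favorable}. We are not aware of an earlier result in which intermediate noise improves the \emph{exponent} of the dimension over both samplers. We prove that it does on sparse coding targets, and we identify the exponents. There are three contributions.

\begin{enumerate}
\item \textbf{The complexity at every noise level:} With diffusion coefficient $\kappa(1-t)/t$, the iteration complexity is $\min\{k,\kappa k+\sqrt{k/\kappa}\}$ up to logarithms (Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}). Thus RF and STOC-RF are as slow as any member of the family, and the best member needs $k^{2/3}$ steps.

\item \textbf{A quadratic speedup from U-shaped noise:} A profile that is strong near both endpoints and weak in between needs $\tilde O(\sqrt k/\varepsilon)$ steps (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). Only the scalar coefficients of the sampler change.

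\item \textbf{Lower bounds for all grids:} One target shows that all of these exponents are optimal, even when the grid is tuned to it (Theorem~\ref{thm:lower}). In particular, over general targets of entropy $O(k)$, no constant noise strength achieves an exponent below $2/3$.
\end{enumerate}

Sublinear rates for DDPM are known under Lipschitz conditions on the score \cite{jiao}. Another line of work allows purpose-built algorithms and studies their query complexity for general targets \cite{chen,xun,settling,accuracy}. Our question is different: we keep the standard update and ask what the choice of noise can achieve.

Several ingredients come from earlier work. The hard target relies on the sharp transition of a large codebook under Gaussian noise, which was studied in \cite{biroli} and used for lower bounds in \cite{xun}. Part (b) of Theorem~\ref{thm:lower} adapts the narrow-window idea of \cite{xun}. Comparing a sampler with exact flow followed by noise is a device from \cite{jain,jiao}, and postponing the correction of an error is in the spirit of shifted composition \cite{ac}. The main new steps are an analysis of transitions that are much faster than the step size, and a convexity argument that exposes gaps in the output law on an arbitrary grid.

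\medskip\noindent\textbf{Notation.} We write $\TV$ for total variation distance, applied to random vectors or to their laws. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L:=\log k$.

\section{Background and Preliminaries}

\subsection{Rectified flow}
Let $X_1\sim p_1$ be the target and let $X_0\sim\mathcal N(0,I_d)$ be independent of it. RF follows the marginals of $X_t=tX_1+(1-t)X_0$ using the velocity $v_t(x)=\E[X_1-X_0\mid X_t=x]$. We work in the odds coordinate $r=t/(1-t)$ and divide the state by $1-t$. Define
\[
P_r={\rm Law}(rX_1+X_0),\qquad m_r(u)=\E[X_1\mid rX_1+X_0=u].
\]
One evaluation of $m_r$ is equivalent to one evaluation of $v_t$. The RF equation becomes $du/dr=m_r(u)$, and its flow carries $P_r$ to $P_{r'}$.

\subsection{Stochastic rectified flow}
Let $p_t$ be the density of $X_t$. For $\gamma_t\ge0$, the equation
\[
dY_t=\{v_t(Y_t)+\gamma_t\nabla\log p_t(Y_t)\}\,dt+\sqrt{2\gamma_t}\,dB_t
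\]
preserves the marginals $p_t$. We write $\gamma_t=\kappa(1-t)/t$ and call $\kappa$ the \emph{noise strength}. STOC-RF has $\kappa=1$.

\section{Between RF and STOC-RF: A Unified View}

Fix a grid $0=r_0<r_1<\dots<r_N=R$ and strengths $\kappa_i\ge0$. Starting from $U_0\sim\mathcal N(0,I_d)$, set
\begin{equation}\label{eq:sampler}
U_{i+1}=a_iU_i+(r_{i+1}-a_ir_i)\,m_{r_i}(U_i)+\sigma_i\xi_i,\qquad
a_i=\Big(\frac{r_i}{r_{i+1}}\Big)^{\kappa_i},\quad\sigma_i^2=1-a_i^2.
\end{equation}
Here the $\xi_i$ are independent standard Gaussian vectors, and $0^0=1$. This is the family of \cite{song} in RF coordinates. For $\kappa_i=0$ it is exactly the Euler update of RF, and for $\kappa_i=1$ it is exactly the STOC-RF update of \cite{roy}. As in that paper, we compare the output with the early-stopped law at time $1-\delta$, where $R=(1-\delta)/\delta$. The error is therefore $\TV(U_N,P_R)$.

\paragraph{Two competing errors.} The following intuition is not used in the proofs. Consider a unit feature that is present with probability about $e^{-\rho^2/2}$. Its presence is decided near $r=\rho$, where its posterior probability can switch from near $0$ to near $1$ over an interval of length about $\rho^{-2}$ in $\log r$. Let $h$ be the step in $\log r$.

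If $\kappa\rho^2h\gg1$, the noise drives the posterior up and down between grid points. The sampler misses these excursions and generates the feature too rarely. With little noise this problem disappears, but when $\rho^2h\gg1$ the switching time is effectively rounded to the grid. This leaves gaps of width $h\rho$ in the output, which later noise fills only if $\sqrt\kappa\gg h\rho$. For $\rho^2\asymp k$, the two requirements are $h^{-1}\gg\kappa k$ and $h^{-1}\gg\sqrt{k/\kappa}$. They concern different times, so a time-varying strength can meet both more cheaply.

\section{Main Results}

Throughout, $b\ge1$ is fixed and $R=k^b$. The constant $c_0$ is sufficiently large in terms of $b$, and $k$ is a sufficiently large integer.

\subsection{Low-dimensionality of target distribution}

We use a binary version of the sparse coding model of images \cite{olshausen}.

\begin{assumption}[Sparse coding]\label{as:target}
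We have $X_1=\sum_{j=1}^ns_j\phi_j$, where the $s_j\sim{\rm Bernoulli}(q_j)$ are independent and
\[
e^{-k}\le q_j\le\tfrac12,\qquad\sum_jq_j\log(1/q_j)\le k.
\]
The features $\phi_j\in\mathbb R^d$ are unit vectors with $0\le\langle\phi_j,\phi_l\rangle\le\mu:=k^{-c_0}$ for $j\ne l$.
\end{assumption}

The Shannon entropy of $X_1$ is at most $2k$, and $d$ is unrestricted. Orthonormal dictionaries are allowed, as are dictionaries with exponentially many features in dimension $k^{O(1)}$. Common and rare features may occur together.

\subsection{Convergence rate}

We use the logit-uniform grid, one of the U-shaped time schedules of \cite{roy}:
\begin{equation}\label{eq:grid}
r_0=0,\qquad r_i=k^{-3}e^{(i-1)h}\quad(i\ge1),\qquad h=\frac{(b+3)L}{N-1}.
\end{equation}

\begin{assumption}[Noise profile]\label{as:noise}
For $i\ge1$ we have $\kappa_i=\kappa(r_i)$, where $\kappa:(0,\infty)\to(0,1]$ satisfies $\kappa(r)/\kappa(r')\le\max\{r/r',r'/r\}$. The value of $\kappa_0$ is arbitrary.
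\end{assumption}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:target} and \ref{as:noise} hold, and let $2\le N\le k^2$. The sampler \eqref{eq:sampler} on the grid \eqref{eq:grid} satisfies
\[
\TV(U_N,P_R)\le\frac{\cC\log^6k}{N},\qquad\text{where}\quad
\cC^2:=k\sup_{1\le r\le\sqrt{2k}}\Big\{r^2\kappa(r)^2+\frac1{r\kappa(r)}\Big\}+\frac{k}{\kappa(R)}.
\]
\end{theorem}

For a constant strength, put $\Gamma(k,\kappa)=\min\{k,\kappa k+\sqrt{k/\kappa}\}$, with $\Gamma(k,0)=k$.

\begin{corollary}\label{cor:upper}
Let Assumption \ref{as:target} hold, and use the grid \eqref{eq:grid} with $2\le N\le k^2$.
\begin{enumerate}
\item[(a)] For every constant strength $\kappa\in[0,1]$, we have $\TV(U_N,P_R)\lesssim\Gamma(k,\kappa)\log^6k/N$.
\item[(b)] For the U-shaped profile
\begin{equation}\label{eq:profile}
\kappa(r)=\min\{1,\ \max(1/r,\ r/R)\},
\end{equation}
we have $\TV(U_N,P_R)\le\sqrt{6k}\,\log^6k/N$.
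\end{enumerate}
\end{corollary}

\noindent\textbf{Adaptation and accelerated convergence.} Part (b) gives error $\varepsilon$ in $\tilde O(\sqrt k/\varepsilon)$ steps for every $\varepsilon\ge1/k$. The profile depends only on the stopping level $R$. It uses neither the dictionary nor the feature probabilities. The resulting steps have length about $k^{-1/2}$ in $\log r$, although the fastest transitions have length about $k^{-1}$. Thus the sampler does not have to resolve a transition in order to cross it correctly.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
There is a target satisfying Assumption \ref{as:target}, in dimension $d=k^{O(1)}$, with the following property. On every grid $0=r_0<\dots<r_N=R$, the sampler \eqref{eq:sampler} has $\TV(U_N,P_R)\ge1/200$ in each of these cases:
\begin{enumerate}
\item[(a)] the strength is a constant $\kappa\in[0,1]$ and $N\le\Gamma(k,\kappa)/\log^5k$;
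\item[(b)] the strengths $\kappa_i\ge0$ are arbitrary and $N\le\sqrt k/\log^2k$.
\end{enumerate}
\end{theorem}

For any fixed error below $1/200$, we obtain the following complexities. They hold for the worst case under Assumption~\ref{as:target}, and also for the single target of Theorem~\ref{thm:lower}.

\begin{center}
\begin{tabular}{lll}
\toprule
Sampler & Noise strength & Steps on the best grid\\
\midrule
RF (DDIM) & $0$ & $\tilde\Theta(k)$\\
STOC-RF (DDPM) & $1$ & $\tilde\Theta(k)$\\
Best constant strength & $k^{-1/3}$ & $\tilde\Theta(k^{2/3})$\\
Best profile & \eqref{eq:profile} & $\tilde\Theta(k^{1/2})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions}

The Langevin correction changes the exponent of the iteration complexity. The coefficient $(1-t)/t$ identifies STOC-RF with stochastic localization, but on sparse coding targets it is quadratically slower than the best choice. So is the noiseless sampler. The optimal exponent is reached by using weak noise while rare features are being decided and strong noise afterwards.

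\medskip\noindent\textbf{Limitations.} The upper bounds use independence and strong incoherence. We have not proved them for arbitrary targets of entropy $k$, and we leave open whether some noise profile is sublinear for all such targets. Velocities are exact, and intrinsic dimension is measured by entropy rather than by covering numbers of the support. The lower bound for small $\kappa$ detects fine-scale gaps, so it is specific to total variation. The results are asymptotic, and we have not optimized the logarithms.

\appendix
\section*{Appendix}
Section~\ref{app:main} proves the upper bounds and then the lower bounds. Section~\ref{app:aux} proves four auxiliary lemmas.

\section{Proof of main results}\label{app:main}

\subsection{Notational conventions and scalar identities}

Constants $C,c>0$ depend only on $b$. We write $\poly$ for a power of $k$ whose exponent depends only on $b$. Put
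\[
A=L^{2/3},\qquad\epsilon=\sqrt\mu.
\]
Then $e^{-A^2/2}$ decays faster than every power of $k$. We choose $c_0$ so that each term $\epsilon\cdot\poly$ below is at most $k^{-10}$. All $o(\cdot)$ terms are uniform as $k\to\infty$. Note that $\sum_jq_j\le2k$.

For a feature of probability $q$, define its threshold $\rho$, level $\ell$ and weight $w$ by
\[
\rho=\sqrt{2\log\tfrac{1-q}{q}}\le\sqrt{2k},\qquad
\ell(r,u)=ru-\frac{r^2+\rho^2}{2},\qquad w(r,u)=\frac1{1+e^{-\ell(r,u)}}.
\]
If $s\sim{\rm Bernoulli}(q)$ and $G\sim\mathcal N(0,1)$ are independent, then $w(r,u)=\P(s=1\mid rs+G=u)$. With $\varphi$ the standard normal density and $F\ge0$, we have
\begin{equation}\label{eq:bayes}
(1-q)\varphi(u)=q\,\varphi(u-r)e^{-\ell(r,u)},\qquad
\E[w(r,rs+G)F(rs+G)]=q\,\E F(r+G).
\end{equation}
The scalar flow $\dot u=w(r,u)$ transports the laws of $rs+G$. Along it, with $g=u-r$,
\begin{equation}\label{eq:flow}
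\ell=rg+\frac{r^2-\rho^2}{2},\qquad\dot\ell=g+rw,\qquad\dot w=w(1-w)(g+rw).
\end{equation}
Finally, let $Z_0=U_0$ and $Z_{i+1}=a_iZ_i+\sigma_i\xi_i$, so that each $Z_i$ is standard Gaussian. A superscript $j$ refers to feature $j$. In particular, $Z_i^j=\langle\phi_j,Z_i\rangle$.

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume $N\ge L^6\cC$, since the claim is otherwise trivial. Then $h\cC\le CL^{-5}$, and $\kappa(r_i)\ge1/\poly$ for $1\le i\le N$. Also $h\ge k^{-2}$. For $i\ge1$, put $\tilde r_i=r_{i+1}/a_i$ and $\Delta_i=\tilde r_i-r_i$. The update reads
\begin{equation}\label{eq:split}
U_{i+1}=a_i\{U_i+\Delta_im_{r_i}(U_i)\}+\sigma_i\xi_i,\qquad
hr_i\le\Delta_i\le3hr_i,\qquad\kappa_ih\le\sigma_i^2\le2\kappa_ih.
\end{equation}
If the Euler step in braces is replaced by the exact flow from $r_i$ to $\tilde r_i$, the update carries $P_{r_i}$ to $P_{r_{i+1}}$. We call this the \emph{exact chain}.

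We first treat one feature, with scalar noises $\xi_i$. Let $\pi_i(u)$ be the displacement of the scalar flow from $r_i$ to $\tilde r_i$, started at $u$. The scalar exact chain is
\[
x_1=r_1s+G,\qquad x_{i+1}=a_i(x_i+\pi_i)+\sigma_i\xi_i,\qquad\pi_i=\pi_i(x_i).
\]
For any sequence $(E_i)$, the process $y_i=x_i-E_i$ satisfies
\begin{equation}\label{eq:defect}
\begin{aligned}
y_{i+1}&=a_i\{y_i+\Delta_iw(r_i,y_i)\}+D_i+\sigma_i\xi_i,\\
D_i&:=a_i\{E_i+\pi_i-\Delta_iw(r_i,y_i)\}-E_{i+1}.
\end{aligned}
\end{equation}
Thus $y$ follows the scalar sampler up to the \emph{defects} $D_i$.

\begin{proposition}\label{prop:scalar}
One can choose $(E_i)$ with $E_1=E_N=0$, and with $E_{i+1}$ determined by $x_1,\xi_1,\dots,\xi_{i-1}$, so that the following holds. There is an event $\cH$ with $\P(\cH^c)\le qk^{-10}$ on which all $E_i\ge0$, and
\[
\E[\one_\cH(E_i+|D_i|)]\le q\,\poly,\qquad
\E\Big[\one_\cH\sum_i\frac{D_i^2}{\sigma_i^2}\Big]\le CL^9h^2\cC^2\,\frac{q\log(1/q)}{k}.
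\]
\end{proposition}

Steps 1--5 prove the proposition, and Step 6 deduces the theorem.

\paragraph{Step 1: Construction.} Put
\[
\bar\rho=\max(\rho,1),\qquad\kappa_*=\kappa(\bar\rho),\qquad\theta=L^3(\kappa_*+1/\bar\rho),\qquad K=h\rho^2.
\]
The definition of $\cC$ gives $h\bar\rho\le CL^{-5}$ and $K\theta\le CL^{-2}$. Write $\ell_i,w_i$ for the level and weight at $(r_i,x_i)$, and $\ell_i',w_i'$ for those at $(r_i,y_i)$.

If $\theta>1/10$, set $\tau=\infty$ and let $\cH$ be the whole space. Otherwise $\rho\ge10L^3$, and we set
\[
\tau=\min\{i:\ r_i\le2\rho,\ w_i\ge\theta\},\qquad\min\emptyset=\infty.
\]
Let $N'$ be the first index with $r_{N'}\ge R/2$. Take $E_i=0$ for $i\le\tau$. If $\tau<\infty$, choose $E_{i+1}$ so that $D_i=0$ for $\tau\le i<N'$, and put $E_i=E_{N'}(N-i)/(N-N')$ for $i\ge N'$. In words, $y$ is held on the exact chain until the transition begins. It crosses the transition without correction and is steered back at the end.

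\paragraph{Step 2: The good event.} Suppose $\theta\le1/10$. Let $\cH$ be the event that:
\begin{enumerate}
\item[(i)] at every point of every flow segment of the exact chain, $w\ge\theta/2$ implies $|g|\le A$;
\item[(ii)] for all $\tau\le i<i'\le N$, we have $|\sum_{l=i}^{i'-1}r_{l+1}\sigma_l\xi_l|\le A(\sum_{l=i}^{i'-1}r_{l+1}^2\sigma_l^2)^{1/2}$.
\end{enumerate}
The tail probability $Q=q\P(G>g)+(1-q)\P(G>u)$ is constant on each flow segment and is uniformly distributed. If $w\ge\theta/2$, then $\ell\ge-L$, so $u>0$. By \eqref{eq:bayes}, the second term of $Q$ is then at most $4q\varphi(g)/\theta$. A violation of (i) therefore puts $Q$ within $Cqe^{-A^2/2}/\theta$ of $0$ or of $q$, on one of at most $N$ segments. For (ii), use $\P(\tau<\infty)\le Nq/\theta$ and the fact that the noises from index $\tau$ on are fresh. Together these give
\[
\P(\cH^c)\le CN^3qe^{-A^2/2}/\theta\le qk^{-10}.
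\]

We work on $\cH$ from now on. By \eqref{eq:flow}, whenever $w\ge\theta/2$ we have $r\ge\rho/2$. Hence $rw\ge A$, and
\begin{equation}\label{eq:speed}
0\le\dot\ell\le2rw,\qquad\frac{d}{dr}\frac1w\ge-2r.
\end{equation}
On a segment with $r_i\le4\rho$, the quantity $1/w$ thus falls by at most $CK$ while $w\ge\theta/2$. Since $K\theta=o(1)$, every point of a segment with $i<\tau$ has $w\le2\theta$ or $r>2\rho$.

\paragraph{Step 3: The cost before $\tau$.} For $i<\tau$ we have $D_i=a_i\int_{r_i}^{\tilde r_i}(\tilde r_i-r)\dot w\,dr$. Cauchy--Schwarz and Assumption~\ref{as:noise} give
\[
\frac{D_i^2}{\sigma_i^2}\le\frac{Ch^2}{\kappa_*}\int_{r_i}^{\tilde r_i}\Big(\frac{r^4}{\bar\rho}+\bar\rho r^2\Big)\dot w^2\,dr.
\]
Almost every $r$ lies in at most two of these intervals. Let $\vartheta=2\theta$ if $\theta\le1/10$, and $\vartheta=1$ otherwise. By \eqref{eq:bayes} and \eqref{eq:flow}, $\E[\one_\cH\sum_{i<\tau}D_i^2/\sigma_i^2]$ is at most
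\[
\frac{Cqh^2}{\kappa_*}\,\E\int_0^\infty\Big(\frac{r^4}{\bar\rho}+\bar\rho r^2\Big)(G^2w+r^2w^3)(1-w)\,\one\{w\le\vartheta\text{ or }r>2\rho\}\,dr,
\]
where now $w=w(r,r+G)$.

For $r>2\rho$ we have $\ell\ge3r^2/8+rG$, so this range contributes at most $C\bar\rho$ to the expected integral. For the other range and $\alpha\in\{1,3\}$,
\[
w^\alpha(1-w)\one\{w\le\vartheta\}\le C\vartheta^\alpha e^{-|\ell-\log\vartheta|}
=C\vartheta^\alpha e^{-|(r+G)^2-v^2|/2}.
\]
Here $v\ge0$ and $v^2=\rho^2+G^2+2\log\vartheta\ge(\rho^2+G^2)/2$. With $x=\big||r+G|-v\big|$, we have $|(r+G)^2-v^2|\ge x\max(x,v)$ and $r\le x+3v$. It follows that
\[
\int_0^\infty r^\beta e^{-|(r+G)^2-v^2|/2}\,dr\le C(\bar\rho+|G|)^{\beta-1}\qquad(1\le\beta\le6).
\]
The expected integral is therefore at most $C(\bar\rho+\vartheta\bar\rho^2+\vartheta^3\bar\rho^4)\le C\theta^3\bar\rho^4$. Hence
\begin{equation}\label{eq:before}
\E\Big[\one_\cH\sum_{i<\tau}\frac{D_i^2}{\sigma_i^2}\Big]\le CL^9h^2q\bar\rho^2\Big(\bar\rho^2\kappa_*^2+\frac1{\bar\rho\kappa_*}\Big).
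\end{equation}

\paragraph{Step 4: Crossing the transition.} Suppose $\tau<\infty$. In this step we consider indices $i\ge\tau$ with $r_i\le4\rho$. For these, $r_i\ge\rho/2$, $\kappa_i\le4\kappa_*$, and $K_i:=a_ir_{i+1}\Delta_i\in[K/4,CK]$.

A step $u\mapsto a_i(u+\pi)+\sigma_i\xi_i$ changes the level by $a_ir_{i+1}\pi+\nu_i$, where
\[
\nu_i=r_{i+1}\sigma_i\xi_i+(a_ir_{i+1}-r_i)(u-r_i)-(1-a_i)r_ir_{i+1}-\tfrac12(r_{i+1}-r_i)^2.
\]
If $|u-r_i|\le A+1$, the last three terms have total size at most $CK(A/\rho+\kappa_*)$. While this holds, (ii) and the AM--GM inequality give
\begin{equation}\label{eq:noise}
\Big|\sum_{l=i}^{i'-1}\nu_l\Big|\le\frac12+CA^2K\Big(\kappa_*+\frac1\rho\Big)(i'-i)=\frac12+o(K\theta/L)\,(i'-i).
\end{equation}

Consider a sequence of such steps with $\pi\ge\Delta_iw$, whose weight at index $i_0$ is $\omega_0\ge c\theta$. Its levels satisfy
\begin{equation}\label{eq:growth}
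\ell_i\ge\ell_{i_0}-\tfrac12+K\omega_0(i-i_0)/16.
\end{equation}
Indeed, the bound at earlier indices keeps the weights above $\omega_0/2$. Each step then gains at least $K\omega_0/8$, and \eqref{eq:noise} completes the induction. This applies to $x$ with $i_0=\tau$: in the same induction $w_i\ge\theta/2$, so (i) and \eqref{eq:speed} supply both hypotheses. Since $\pi_i\ge\Delta_iw_i$, induction in \eqref{eq:defect} also gives $E_i\ge0$.

Put $\omega=\min\{1/2,1/(KL)\}\ge\theta$, and let $n$ be the first index $i\ge\tau$ with $w_i\ge\omega$. By \eqref{eq:growth}, $n-\tau\le1+CL/(K\theta)=o(1/h)$. Thus $r_n\le4\rho$, and the sums in \eqref{eq:noise} are at most $1$ for $\tau\le i<i'\le n$.

Write $e_i=r_iE_i=\ell_i-\ell_i'$ and $\Pi_i=a_ir_{i+1}\pi_i\ge K_iw_i$. For $\tau\le i<n$ we have $Kw_i\le1/L$. By \eqref{eq:speed}, the weight then at most doubles on segment $i$, and the level rises by at most $C\Pi_i=o(1)$. So $\Pi_i-K_iw_i\le CKw_i\Pi_i$. Also $w_i-w_i'\le w_ie_i$. Since $D_i=0$,
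\[
e_{i+1}\le\exp(h)\,e_i+\Pi_i-K_iw_i'\le\exp(h+\Pi_i)\,e_i+CK\exp(\ell_i)\,\Pi_i.
\]
For $\tau\le i<i'\le n$ we have $\sum_{l=i}^{i'-1}\Pi_l\le\ell_{i'}-\ell_i+1\le CL$ and $\exp(\ell_{i'})\le C\omega$. Unrolling the recursion gives
\[
e_{i'}\le CK\exp(\ell_{i'})\sum_{\tau\le i<i'}\Pi_i\le CK\omega L.
\]
In particular $E_i\le Ch\rho L$ for $i\le n$. Moreover $e_n\le C$, so $w_n'\ge c\omega$.

As long as $E_i\le1$, we may now apply \eqref{eq:growth} to $y$ from index $n$. Since $1-w\le\min(1,e^{-\ell})$, this gives
\[
\sum_{i\ge n}(1-w_i')\le1+\frac{C(1+\log(1/\omega))}{K\omega}.
\]
On segment $i$, the level of the exact chain exceeds $\ell_i'$ by at most $e_i+CK$. Above $\ell_i'$, the logistic function has slope at most $1-w_i'$. Hence
\[
E_{i+1}\le E_i+C(1-w_i')\min\{h\rho,\ K(E_i+h\rho)\}.
\]
If $\omega=1/(KL)$, the preceding sum is at most $CL^2$, and we use the first term of the minimum. If $\omega=1/2$, the sum is at most $C/K$, and we use the second term with the discrete Gr\"onwall inequality. In both cases
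\begin{equation}\label{eq:E}
0\le E_i\le Ch\rho L^2=o(1),
\end{equation}
which also maintains the condition $E_i\le1$.

\paragraph{Step 5: The final correction.} Now let $r_i>4\rho$. At the first such index, $w_i\ge\theta/2$ by \eqref{eq:growth}. Whenever this holds, $|g|\le A$ throughout segment $i$. By (ii), $x_{i+1}-r_{i+1}\ge-2A$, so $w_{i+1}\ge1/2$. By induction and \eqref{eq:flow}, $\ell_i\ge r_i^2/3$ at all these indices.

While $0\le E_i\le1$, we therefore have $0\le\pi_i-\Delta_iw_i'\le\Delta_ie^{-r_i^2/4}$. These terms sum to less than $h^2$, because $\rho\ge L^3$. Thus \eqref{eq:E} persists up to index $N$.

Since $N-N'\asymp1/h$, we get $|D_i|\le Ch^2\rho L^2$ for $i\ge N'$. At these indices $\sigma_i^2\ge h\kappa(R)/2$. Also $\P(\cH,\tau<\infty)\le\P(w_N\ge1/2)\le2q$. Therefore
\[
\E\Big[\one_\cH\sum_{i\ge\tau}\frac{D_i^2}{\sigma_i^2}\Big]\le\frac{CL^4h^2q\rho^2}{\kappa(R)}.
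\]
Add \eqref{eq:before} and use $\bar\rho^2\le2\log(1/q)$ to obtain the second bound of the proposition. For the first, note that before $\tau$ we have $E_i=0$ and $|D_i|\le\pi_i+\Delta_iw_i$, which has mean $2\Delta_iq$. From $\tau$ on, $E_i+|D_i|\le1$ on an event of probability at most $2q$. This proves Proposition~\ref{prop:scalar}.

\paragraph{Step 6: Combining the features.} Run the construction for each feature $j$, with noises $\langle\phi_j,\xi_i\rangle$ and $x_1^j=r_1s_j+Z_1^j$. The vector $s$ is drawn from the prior, independently of everything else. Define
\[
\bar X_i=Z_i+\sum_j(x_i^j-Z_i^j)\phi_j,\qquad\bar Y_i=\bar X_i-\sum_jE_i^j\phi_j.
\]
Then $\bar X_1=\bar Y_1\sim P_{r_1}$ and $\bar X_N=\bar Y_N$. We compare $\bar Y$ with the sampler and $\bar X$ with the exact chain.

Let $f_i^j(u)$ be the largest weight on scalar flow segment $i$ started at $u$. By \eqref{eq:bayes}, $\E|\dot w|\le q_j(1+r)$, so $\E f_i^j(x_i^j)\le q_j\poly$. Lemma~\ref{lem:shift} gives the same bound at $x_i^j+\epsilon$. Also, $x_i^j-Z_i^j$ is nonnegative with mean $r_iq_j$. By Markov's inequality there is $M=\poly$ such that, with probability at least $1-3k^{-9}$, all the events $\cH^j$ hold and
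\begin{equation}\label{eq:M}
\sum_j\big\{x_i^j-Z_i^j+f_i^j(x_i^j+\epsilon)+E_i^j+|D_i^j|\big\}\le M\quad\text{for all }1\le i<N.
\end{equation}

On this event, $|\langle\phi_j,\bar Y_i\rangle-y_i^j|\le\mu M$ and $y_i^j\le x_i^j$. Lemma~\ref{lem:decouple} and the bound $\partial_uw\le rw$ give
\[
\Big\|m_{r_i}(\bar Y_i)-\sum_jw^j(r_i,y_i^j)\phi_j\Big\|\le R\epsilon M.
\]
Moreover $\|\sum_jD_i^j\phi_j\|^2\le\sum_j(D_i^j)^2+\mu M^2$. So $\bar Y$ follows \eqref{eq:split} with squared defects at most $2\sum_j(D_i^j)^2+\epsilon\,\poly$. By Proposition~\ref{prop:scalar} and Lemma~\ref{lem:girsanov}, $\bar Y_N$ is within $CL^{9/2}h\cC+Ck^{-4}$ in total variation of the sampler started from $P_{r_1}$.

Next, write the exact flow from $\bar X_i$ as $\bar X_i+\sum_j\hat\pi^j(r)\phi_j$. By Lemma~\ref{lem:decouple},
\[
\frac{d\hat\pi^j}{dr}=w^j\big(r,x_i^j+\hat\pi^j+\epsilon_j(r)\big),
\]
where $\epsilon_j$ is the contribution of the other features to the $j$th inner product, minus the shift in that lemma. While both parts lie in $[0,\epsilon]$ for all $j$, scalar comparison places $\hat\pi^j$ between the displacements of the flows from $x_i^j-\epsilon$ and $x_i^j+\epsilon$. Then \eqref{eq:M} bounds both parts by $\mu\,\poly<\epsilon$. By continuity, this holds on the whole segment.

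On the same event, the defect of $\bar X$ relative to the exact chain thus has norm at most
\[
\sum_j\{\pi_i^j(x_i^j+\epsilon)-\pi_i^j(x_i^j-\epsilon)\}.
\]
This sum has mean at most $\epsilon\,\poly$, by Lemma~\ref{lem:shift} applied to $\pi_i^j/\Delta_i$. Markov's inequality and Lemma~\ref{lem:girsanov} give $\TV(\bar X_N,P_R)\le Ck^{-4}$.

Finally, $U_1\sim\mathcal N(r_1\E X_1,I_d)$, so
\begin{equation}\label{eq:init}
\TV(U_1,P_{r_1})\le r_1\E\|X_1-\E X_1\|\le4k^{-2}.
\end{equation}
The three errors sum to at most $L^6\cC/N$ for large $k$. \qed

\subsection{Proof of Corollary \ref{cor:upper}}

For constant $\kappa>0$ we have $\cC^2\le2\kappa^2k^2+2k/\kappa$. Combining Theorem~\ref{thm:upper} with Lemma~\ref{lem:linear} gives (a). The profile \eqref{eq:profile} satisfies Assumption~\ref{as:noise}, with $\kappa(R)=1$ and $r\kappa(r)\in[1,2]$ on $[1,\sqrt{2k}]$. Hence $\cC^2\le6k$, which gives (b). \qed

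\subsection{Proof of Theorem \ref{thm:lower}}

In both cases $N\le k$.

\paragraph{Step 1: The target.} Let $J=\lfloor\sqrt k/4\rfloor$. For each $\rho\in\{\sqrt k+1,\dots,\sqrt k+J\}$, take a group of $\lfloor1/(Jq)\rfloor$ features of probability $q=1/(1+e^{\rho^2/2})\ge e^{-k}$. The probabilities in each group sum to $(1-o(1))/J$. Hence $n\le e^k$ and $\sum_jq_j\log(1/q_j)\le k$.

We use the dictionary of \cite{devore}. Take a prime $p\in[k/\mu,4k/\mu]$. Let the $\phi_j\in\mathbb R^{p^2}$ be the normalized indicators of the graphs of distinct polynomials of degree less than $k$ over $\mathbb F_p$. There are $p^k\ge n$ such polynomials, and two graphs share fewer than $k$ points. So Assumption~\ref{as:target} holds.

Call feature $j$ \emph{visible} in $u$ if $\langle\phi_j,u\rangle>R/2$. Under $P_R$, with probability $1-o(1)$, the visible features are exactly those with $s_j=1$. So some feature is visible with probability $1-e^{-1}+o(1)$.

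\paragraph{Step 2: Reduction to scalar paths.} Fix a feature. For a path $z=(z_0,\dots,z_N)$, define
\[
V_0=0,\qquad w_i=w(r_i,z_i+V_i),\qquad V_{i+1}=a_iV_i+(r_{i+1}-a_ir_i)w_i,
\]
and let $\ell_i$ be the corresponding level. These quantities are nondecreasing in $z$. For $i\ge1$, $V_i/r_i$ is a convex combination of the earlier weights.

Write $Z=(Z_i^j)_i$ when the feature is understood. Call $z$ \emph{close} if $\max_i|z_i-Z_i|\le\epsilon$. Put $B=4\log R$ and
\[
\lambda_i=\ell(r_i,Z_i)=r_i(Z_i-\rho)-\tfrac12(r_i-\rho)^2,\qquad T=\min\{i:\lambda_i>-B\}.
\]
For every close path, induction gives
\begin{equation}\label{eq:quiet}
w_i\le e^{\lambda_i+1}\quad(i<T),\qquad V_i\le eR^{-3}\quad(i\le T).
\end{equation}
Since $\E e^{\lambda_i}\le2q$, we have $\P(\lambda_i>-B)\le2qR^4$. So $\P(T<\infty)$ and $\E w_i(Z+\epsilon)$ are both at most $q\,\poly$. Hence there is $M=\poly$ such that, with probability $1-o(1)$,
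\begin{equation}\label{eq:global}
\sum_jw_i^j(Z^j+\epsilon)\le M\ \text{ for all }i,\qquad\max_j|Z_N^j|\le R/4.
\end{equation}

On this event, $U_i=Z_i+\sum_jV_i^j(z^j)\phi_j$ for paths $z^j$ satisfying
\begin{equation}\label{eq:close}
|z_i^j-Z_i^j|\le r_i\mu M\le\epsilon r_i/R^2.
\end{equation}
This follows by induction on $i$. Monotonicity gives $\sum_jV_i^j\le r_iM$, so the other features add between $0$ and $r_i\mu M$ to $\langle\phi_j,U_i\rangle$. Lemma~\ref{lem:decouple} then subtracts at most $r_i\mu M$. In particular, $\langle\phi_j,U_N\rangle=Z_N^j+V_N^j(z^j)+O(\epsilon)$, and a visible feature has $T<\infty$.

\paragraph{Step 3: Proof of part (b).} Consider the condition
\begin{equation}\label{eq:G1}
\max_iZ_i\le\rho+B/\rho.
\end{equation}
It fails with probability at most $(N+1)e^{-\rho^2/2-B}\le Cqk^{-3}$. If it holds and $T<\infty$, the formula for $\lambda_T$ gives
\begin{equation}\label{eq:entry}
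|r_T-\rho|\le3\sqrt B,\qquad|Z_T-\rho|\le2B/\rho.
\end{equation}
If $N\le\sqrt k/L^2$, all but $o(J)$ groups have their threshold more than $L$ away from the grid. A feature from one of these groups is visible with probability $o(1)$ under the sampler, and with probability $1-e^{-1}+o(1)$ under $P_R$. This proves (b).

\paragraph{Step 4: Regular paths.} From now on the strength is a constant $\kappa\in[0,1]$. For each $i\ge1$, decompose
\[
Z=Z_i\psi^i+Z^{\perp,i},\qquad\psi^i_l=\Big(\frac{\min(r_i,r_l)}{\max(r_i,r_l)}\Big)^\kappa.
\]
The Gaussian vector $Z^{\perp,i}$ is independent of $Z_i$. Its $l$th coordinate has variance $1-(\psi_l^i)^2$. Its increment between indices $1\le l<l'$ has variance at most $2\kappa\log(r_{l'}/r_l)$.

Call $Z$ \emph{regular} if \eqref{eq:G1} holds and, for every $i$ with $\lambda_i>-B$, all coordinates and increments of $Z^{\perp,i}$ are within $A$ standard deviations of zero. By independence and a union bound,
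\begin{equation}\label{eq:irregular}
\P(Z\text{ is not regular})\le Cqk^{-3}.
\end{equation}
Thus all the $Z^j$ are regular with probability $1-o(1)$.

\paragraph{Step 5: Too much noise suppresses features.} Suppose $\kappa\ge k^{-1/3}$, so that $\Gamma(k,\kappa)\le2\kappa k$. Put $\theta=\kappa/L^2$. We claim that if $Z$ is regular and all $\lambda_i\le\log\theta$, then every close path has $w_i\le20\theta$ for all $i$. In that case $V_N\le20\theta R$, and the feature is not visible.

For $i<T$ the claim follows from \eqref{eq:quiet}. For $i\ge T$, regularity gives
\[
Z_i-\rho\le\frac B\rho-(1-\psi_i^T)\rho+A\sqrt{2(1-\psi_i^T)}\le\frac{2A^2}{\rho}-\frac\rho2(1-\psi_i^T).
\]
By concavity, $1-\psi_i^T\ge\kappa(1-r_T/r_i)$. With $x=\kappa\rho(r_i-r_T)$, we get $\lambda_i\le4A^2-x/2$ if $r_i\le2\rho$, and $\lambda_i\le-r_i^2/10$ otherwise.

Assume the claim at all earlier indices. Since $r_{l+1}-a_lr_l\le2(r_{l+1}-r_l)$,
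\[
\ell_i\le\lambda_i+1+40\theta r_i(r_i-r_T).
\]
For $r_i>2\rho$, this is below $\log\theta$. For $r_i\le2\rho$, the last term is at most $80x/L^2$. If $x\le L^2/80$, then $\ell_i\le\log\theta+2$. Otherwise $\ell_i\le4A^2+1-x/4\le\log\theta$. The claim follows.

Put $\rho'=(\rho^2+2\log\theta)^{1/2}$. For $i\ge1$, the event $\lambda_i>\log\theta$ is the event $Z_i>u_i$, where $u_i=(r_i^2+\rho'^2)/(2r_i)$. Here $u_i\ge\rho'$ and $|u_i-r_i|\ge|\rho'-r_i|/2$. By the Gaussian tail bound and \eqref{eq:bayes},
\[
\P(\lambda_i>\log\theta)\le\frac{\varphi(u_i)}{u_i}\le\frac{Cq}{\theta\sqrt k}\,e^{-(\rho'-r_i)^2/8}.
\]
The values of $\rho'$ in different groups are at least $1$ apart. Summing over features and steps shows that some feature is visible in $U_N$ with probability at most
\[
\frac{CN}{\theta\sqrt k\,J}+o(1)\le\frac{CNL^2}{\kappa k}+o(1)=o(1).
\]
This proves (a) for $\kappa\ge k^{-1/3}$.

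\paragraph{Step 6: With little noise, transitions are irreversible.} Suppose now that $\kappa<k^{-1/3}$. Put
\[
\eta=L^3(k^{-1/2}+\kappa^{1/2})=o(1),\qquad\hat r=r^{1+\kappa}.
\]
The hypothesis on $N$ gives $N\eta L=o(J)$. On $[1,R]$, both $r^\kappa$ and $d\hat r/dr$ equal $1+o(1)$. With $d_i=\hat r_{i+1}-\hat r_i$, the scalar recursion becomes
\begin{equation}\label{eq:V}
r_i^\kappa V_i=\sum_{l<i}d_lw_l.
\end{equation}

Let $Z$ be regular with $T<\infty$, and let $z$ be close. Call $[\rho-3L,\rho+3L]$ the \emph{window}. The decomposition at $T$, together with \eqref{eq:entry} and the AM--GM inequality, gives
\begin{equation}\label{eq:modulus}
|z_i-z_l|\le\frac1{100\rho}+CA^2\kappa|r_i-r_l|\quad(r_i,r_l\ge\rho/2),\qquad R^\kappa Z_N=\hat\rho+o(\eta).
\end{equation}
We have $\ell_i/r_i=z_i-\rho+V_i-(r_i-\rho)^2/(2r_i)$. In the window, this differs from $V_i$ by at most $\eta$. For $l<i$, \eqref{eq:V} and $V_l\le r_l$ give $V_i-V_l\ge(r_i-r_l)(\min_{l\le l'<i}w_{l'}-\kappa)$. So if $r_l$ is in the window,
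\[
\frac{\ell_i}{r_i}\ge\frac{\ell_l}{r_l}-\frac1{100\rho}+(r_i-r_l)\Big(\min_{l\le l'<i}w_{l'}-\frac{1-\rho^2/r_i^2}{2}-o(1)\Big).
\]
Induction on $i$ now gives two facts, for any $r_l$ in the window.
\begin{enumerate}
\item[(F1)] If $w_l\ge0.45$, then $w_i\ge0.4$ for all $i\ge l$ with $r_i$ in the window.
\item[(F2)] If $V_l\ge3\eta$, then $\ell_i\ge r_i\eta$, and hence $1-w_i\le R^{-3}$, for all $i\ge l$.
\end{enumerate}

\paragraph{Step 7: A test for gaps.} Call step $i$ \emph{long} if $\eta L\le d_i\le L$, and define its gap as $[\hat r_{i+1}-0.3d_i,\ \hat r_{i+1}-0.2d_i]$. Call it \emph{very long} if $d_i>L$, and define its gap as $[\hat r_i+L/4,\ \hat r_{i+1}-L/4]$. Let $\mathcal A$ be the set of $u$ such that, for some $j$,
\[
|\langle\phi_j,u\rangle-R|\le1\qquad\text{and}\qquad
\Theta_j:=\hat\rho_j-R^\kappa(\langle\phi_j,u\rangle-R)\ \text{ lies in a gap}.
\]

The numbers $\hat\rho_j$ span an interval $I$ of length $(1+o(1))J$. Steps with $d_i<\eta L$ cover length $o(J)$. Every other step has at least a tenth of its overlap with $I$ in its gap, up to a loss of $O(L)$ at the two ends of $I$. So the gaps cover length at least $J/11$ in $I$.

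Under $P_R$, each group contains the only feature with $s_j=1$ with probability at least $1/(3J)$. In that case $\langle\phi_j,u\rangle-R$ is standard normal, so $\Theta_j$ has density at least $1/5$ on $[\hat\rho_j-1,\hat\rho_j+1]$. These intervals cover $I$. Therefore
\begin{equation}\label{eq:targetgap}
P_R(\mathcal A)\ge1/165.
\end{equation}

Now suppose that \eqref{eq:global} holds, that $Z^j$ is regular, and that feature $j$ puts $U_N$ in $\mathcal A$. Then $T<\infty$ and $|\Theta_j-\hat\rho|\le2$. By \eqref{eq:entry}, the gap cannot belong to a very long step. It belongs to a long step $i$ with both endpoints within $2L$ of $\rho$. Call such steps \emph{relevant}.

By \eqref{eq:V} and \eqref{eq:modulus}, the path $z^j$ satisfies
\[
\Theta_j=\sum_ld_l(1-w_l)+O(\eta).
\]
If $V_i\ge3\eta$, then (F2) gives $\Theta_j\le\hat r_i+O(\eta)$. If $V_{i+1}<3\eta$, then $\Theta_j\ge\hat r_{i+1}-O(\eta)$. Neither is possible in the gap. So $V_i<3\eta\le V_{i+1}$, and (F2) gives $\Theta_j=\hat r_{i+1}-d_iw_i+O(\eta)$. Using (F1) and \eqref{eq:quiet} for the earlier indices, we conclude that
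\begin{equation}\label{eq:hit}
0.1\le w_i(z^j)\le0.35,\qquad\max_{l\le i}w_l(z^j)\le0.45,\qquad Z_i\ge\rho-1.
\end{equation}

\paragraph{Step 8: The sampler rarely lands in a gap.} Fix a relevant step $i$. Condition on $Z^{\perp,i}$, and regard the recursion driven by $Z$ as a function of $\zeta=Z_i$. Every level is nondecreasing in $\zeta$, and $\ell_i$ has slope at least $r_i$.

Let $\zeta_0<\zeta_1$ be the points at which $w_i=L^{-1/2}$ and $w_i=0.1$. Let $\zeta_2$ be the largest point at which $\max_{l\le i}w_l\le1/2$. The slope bound gives $\zeta_2\le\zeta_0+1$. Since $r_l/R^2\le\psi_l^i$, \eqref{eq:close} places $z^j$ between $Z-\epsilon\psi^i$ and $Z+\epsilon\psi^i$. So \eqref{eq:hit} implies
\[
\zeta\in[\zeta_1-\epsilon,\zeta_2+\epsilon]\qquad\text{and}\qquad\zeta_0>0.
\]
Each of the events $\{\zeta\ge\zeta_1\}$ and $\{\zeta>\zeta_2\}$ implies $T<\infty$. By Lemma~\ref{lem:shift}, the two strips of width $\epsilon$ therefore have unconditional probability at most $q\epsilon\,\poly$.

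The logistic function is increasing and convex on $(-\infty,0]$. By induction, each $\ell_l$ with $l\le i$ is convex in $\zeta$ on $(-\infty,\zeta_2]$. The level $\ell_i$ rises by $(\frac12-o(1))\log L$ on $[\zeta_0,\zeta_1]$, and by at most $\log9$ on $[\zeta_1,\zeta_2]$ if this interval is nonempty. Convexity gives
\[
\zeta_2-\zeta_1\le\frac{C}{\log L}(\zeta_1-\zeta_0).
\]
The Gaussian density decreases on $(0,\infty)$. Hence the probability that \eqref{eq:global} and \eqref{eq:hit} both hold is at most
\[
\frac{C}{\log L}\,\P\big(L^{-1/2}\le w_i(Z)\le0.1\big)+q\epsilon\,\poly.
\]

For regular $Z$, the event in this display implies $T<\infty$ and $V_{i+1}\ge\eta\sqrt L/2\ge3\eta$. By (F2), these events are then disjoint over the relevant $i$, and each implies $V_N(Z)\ge0.9R$. Define
\[
F_j=\{V_N^j(Z^j-\epsilon\psi^N)\ge0.9R\},\qquad\Lambda=\sum_j\P(F_j).
\]
By Lemma~\ref{lem:shift}, removing the shift changes $\P(F_j)$ by at most $q_j\epsilon\,\poly$. Summing over $i$ and $j$, and using \eqref{eq:irregular}, we obtain
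\[
\P(U_N\in\mathcal A)\le\frac{C\Lambda}{\log L}+o(1).
\]
If $\Lambda\le10$, this and \eqref{eq:targetgap} prove the theorem.

\paragraph{Step 9: The case $\Lambda>10$.} We use the two-set form of Gaussian hypercontractivity \cite{nelson}. If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le\mu$, then for Borel sets $S,S'$,
\[
\P(G\in S,\ G'\in S')\le\{\P(G\in S)\,\P(G'\in S')\}^{1/(1+\mu)}.
\]
The projections of $(U_0,\xi_0,\dots,\xi_{N-1})$ on two distinct features form such a pair. We have $x^{1/(1+\mu)}\le e^{2k\mu}(x+e^{-2k})$ on $[0,1]$, and $n\le e^k$. It follows that
\[
\sum_{j\ne l}\P(F_j\cap F_l)\le(1+o(1))\Lambda^2.
\]
The second moment method gives $\P(\bigcup_jF_j)\ge10/11-o(1)$. On \eqref{eq:global}, monotonicity and \eqref{eq:close} show that $F_j$ makes feature $j$ visible in $U_N$. Under $P_R$, some feature is visible with probability only $1-e^{-1}+o(1)$. So the total variation distance exceeds $1/4$ in this case. \qed

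\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:decouple}
Under Assumption~\ref{as:target}, put $u_j=\langle\phi_j,u\rangle$ and $W=\sum_jw^j(r,u_j)$. Then
\[
m_r(u)=\sum_jw^j(r,u_j-\epsilon_j)\phi_j\qquad\text{for some }\epsilon_j\in[0,r\mu W].
\]
\end{lemma}
\begin{proof}
The case $r=0$ is immediate. For $r>0$, the posterior of $s$ is proportional to
\[
\exp\Big(\sum_j\ell^j(r,u_j)s_j-r^2\sum_{j<l}\langle\phi_j,\phi_l\rangle s_js_l\Big).
\]
Given all other coordinates, $s_l=1$ has posterior probability at most $w^l(r,u_l)$. The posterior odds of $s_j=1$ equal
\[
e^{\ell^j(r,u_j)}\,\E\Big[\exp\Big(-r^2\sum_{l\ne j}\langle\phi_j,\phi_l\rangle s_l\Big)\ \Big|\ u,\ s_j=0\Big].
\]
The expectation is at most $1$, and by Jensen's inequality it is at least $e^{-r^2\mu W}$.
\end{proof}

\begin{lemma}\label{lem:girsanov}
Let $W_{i+1}=\Psi_i(W_i)+D_i+\sigma_i\xi_i$, where the maps $\Psi_i$ are deterministic and the $\xi_i$ are standard Gaussian vectors, independent of each other and of the initial data. Suppose $D_i$ is determined by the initial data and $\xi_1,\dots,\xi_{i-1}$. Let $W'$ have the same initial law and no defects. With $S=\sum_i\|D_i\|^2/\sigma_i^2$,
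\[
\TV(W_N,W_N')\le2\sqrt{\E\min(S,1)}.
\]
\end{lemma}
\begin{proof}
Let $\bar D_i=D_i\one\{\sum_{l\le i}\|D_l\|^2/\sigma_l^2\le1\}$. Replacing $D$ by $\bar D$ changes the process with probability at most $\P(S>1)$. By the chain rule, the sequence $(\xi_i+\bar D_i/\sigma_i)_i$ has relative entropy at most $\frac12\E\min(S,1)$ from an independent standard Gaussian sequence, on average over the initial data. Apply Pinsker's inequality and data processing.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $G\sim\mathcal N(0,1)$ be independent of $\Xi$, let $0\le f\le1$, and let $|x|\le1/k$. Then
\[
|\E f(G+x,\Xi)-\E f(G,\Xi)|\le Ck|x|\,\{\E f(G,\Xi)+e^{-k}\}.
\]
\end{lemma}
\begin{proof}
The difference equals $\E[f(G,\Xi)(e^{xG-x^2/2}-1)]$. On $\{|G|\le k\}$, the second factor is at most $Ck|x|$ in absolute value. The complement contributes at most $C|x|e^{-k}$.
\end{proof}

The last lemma is the known linear bound. We include a proof for our grid, following the argument of \cite{liang,roy} in the form given in \cite{ab}.

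\begin{lemma}\label{lem:linear}
Under Assumption~\ref{as:target}, on the grid \eqref{eq:grid} and for any $\kappa_i\in[0,1]$, we have $\TV(U_N,P_R)\le Chk+4k^{-2}$.
\end{lemma}
\begin{proof}
We may assume $h\le1/4$, so that \eqref{eq:split} holds. Fix $i\ge1$ and drop the index. Let $\Sigma(u)$ be the posterior covariance of $X_1$. The map $\Phi(u)=u+\Delta m_r(u)$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism, with Jacobian $I+\Delta r\Sigma$. Identifying $P_r$ with its density, Jensen's inequality over the posterior gives
\[
\log\frac{P_{\tilde r}(\Phi(u))}{P_r(u)}\ge-\Big(\Delta r+\frac{\Delta^2}{2}\Big)\Tr\Sigma.
\]
Change variables and use $1-e^{-x}\le x$ and $\log(1+x)\ge x/(1+x)$. For $U\sim P_r$, this gives
\[
\TV(\Phi(U),P_{\tilde r})\le\frac{\Delta^2}{2}\E\Tr\Sigma+\Delta r\,\E\Tr\{\Sigma-\Sigma(I+\Delta r\Sigma)^{-1}\}.
\]

Let $\mathsf M(r^2)=\E\Tr\Sigma$ and $\mathsf M_i=\mathsf M(r_i^2)$. Add an independent Gaussian observation with signal-to-noise ratio $\Delta_ir_i\le r_{i+2}^2-r_i^2$. The best estimator that is affine in this new observation has mean squared error $\E\Tr\{\Sigma(I+\Delta r\Sigma)^{-1}\}$, which is therefore at least $\mathsf M_{i+2}$. The error of step $i$ is thus at most
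\[
5h^2r_i^2\mathsf M_i+3hr_i^2(\mathsf M_i-\mathsf M_{i+2}).
\]
Since $\mathsf M$ is nonincreasing, summation by parts bounds the total by $Ch\int_0^\infty\mathsf M(x)\,dx$. The I--MMSE identity \cite{gsv} states that $\mathsf M(x)$ is twice the derivative of the mutual information between $X_1$ and $\sqrt xX_1+X_0$. So the integral is at most twice the entropy of $X_1$, hence at most $4k$. The errors of the steps add by data processing, and \eqref{eq:init} covers the first step.
\end{proof}

\end{document}
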